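# Individual Privacy Accounting for Nested Privacy Units

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual privacy filter charges each participant for its actual contributions to an adaptive analysis, and intervenes only when the charges pass a threshold. Participants are often nested, however: records belong to users, and users to institutions. We ask whether individual filters can be run at several such levels at once. The existing filters cannot simply be stacked, since a user-level filter can leave one record as exposed as a whole user. We repair this by holding part of each budget in reserve. Thresholds $b_1,\dots,b_h$ at $h$ nested levels are then compatible with $B_j$-Gaussian differential privacy at every level $j$, for any number of rounds, provided that
$$\sum_{j=1}^h b_j^2/B_j^2\le 1 .$$
In the limit of well-separated scales this condition is also necessary, for all two-level filters and, for every $h$, for filters that keep one counter per unit. For arbitrary filters it is necessary with 4 in place of 1. Protecting $h$ levels therefore costs a factor $\Theta(\sqrt h)$. With Laplace noise the exact factor is $2^{h-1}$.

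## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a sequence of releases reveals about one unit of the data. A privacy filter (Rogers et al., 2016) enforces such a limit when the cost of each release is chosen during the analysis. Following the personalised budgets of Ebadi et al. (2015), Feldman and Zrnic (2021) gave every data element its own filter, so that an element pays only for what it contributes. Koskela et al. (2023) made this accounting tight for Gaussian noise. They used Gaussian differential privacy (GDP) (Dong et al., 2022) and a fully adaptive composition theorem that was also found by Smith and Thakurta (2022). Later work has studied which other privacy curves admit tight filters (Regehr et al., 2026; Tran et al., 2026).

These results have one kind of individual, whereas real data often have several. In the MIMIC-III benchmark used by Koskela et al. (2023), a data element is a stay in intensive care, and a patient can have several stays (Harutyunyan et al., 2019). One may want a strong guarantee for each stay, a weaker one for each patient, and individual accounting for both.

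Under worst-case accounting, guarantees at several levels come at no extra cost. One clips each record and then each patient's sum, and the second clipping does not increase distances. Individual filters behave differently. A patient's counter is shared by all of the patient's records, so the presence of one record affects how long the others remain in use. We determine how large this effect has to be.

Guarantees at several granularities have been advocated by Ghazi et al. (2023) and Küchler et al. (2025), and Ding et al. (2026) enforce personalised budgets for records and users together. The closest observation to ours is due to Tholoniat et al. (2026), who show that a budget shared between *analysts* invalidates per-analyst guarantees. Here the sharing is between *data units*, and the leak occurs even for one non-adaptive analyst.

Our construction is a Lipschitz extension, an idea brought to DP by Blocki et al. (2013) and Kasiviswanathan et al. (2013). It was adapted to individual sensitivities by Cummings and Durfee (2020), and online projections for graphs were analysed by Jain et al. (2024). To our knowledge, neither the stability of individual filters nor the trade-off between nested levels has been determined before.

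### 1.1 Our Contributions

- We give a one-line modification of the filter of Feldman and Zrnic (2021) that has the optimal Lipschitz constant. An online map that fixes the unit ball of $\ell_2$ can be $L$-Lipschitz with values in the ball of radius $R$ if and only if $R^{-2}+L^{-2}\le1$. Appendix A gives the exact trade-off for every finite number of rounds.
- We obtain a nested individual GDP filter that meets all budgets whenever $\sum_j b_j^2/B_j^2\le1$ (Theorem 6).
- We prove converses (Theorems 9 and 10). For two levels and small budgets, the converse holds asymptotically for every interactive mechanism, including those that randomise their decisions or inspect the noise.
- We solve the same problem for Laplace noise, where each additional level doubles the loss of all the levels below it (Theorem 11).

## 2 Background

### 2.1 Gaussian Differential Privacy

Let $H_\alpha(P\|Q)=\int[\mathrm dP-\alpha\,\mathrm dQ]_+$ be the hockey-stick divergence.

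**Definition 1.** Distributions $P$ and $Q$ are *$\mu$-close* if, for all $\alpha>0$, both $H_\alpha(P\|Q)$ and $H_\alpha(Q\|P)$ are at most $H_\alpha(\mathcal N(\mu,1)\|\mathcal N(0,1))$. A mechanism is *$\mu$-GDP* under a neighbouring relation if its output laws on any two neighbours are $\mu$-close.

We use two standard facts (Dong et al., 2022). First, $\mathcal N(u,I)$ and $\mathcal N(v,I)$ are $\mu$-close if and only if $\|u-v\|\le\mu$. Second, by Blackwell's theorem, a $\mu$-close pair is a post-processing of $(\mathcal N(\mu,1),\mathcal N(0,1))$. Such a pair is therefore mutually absolutely continuous, and Jensen's inequality gives, for convex $\chi$ and $Z\sim\mathcal N(0,1)$,
$$\mathbb E_Q\,\chi(\mathrm dP/\mathrm dQ)\le \mathbb E\,\chi\big(e^{\mu Z-\mu^2/2}\big). \tag{2.1}$$

Write $a^{(t)}=(a_1,\dots,a_t)$ for the first $t$ releases. We need fully adaptive composition for a single pair of datasets.

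**Theorem 2** (Koskela et al., 2023; Smith and Thakurta, 2022). *Fix datasets $X$ and $X'$. Suppose that the two conditional laws of $a_t$ given $a^{(t-1)}$ are $\mu_t$-close, where $\mu_t$ is a function of $a^{(t-1)}$. If $\sum_{t\le k}\mu_t^2\le B^2$ for every transcript, then the two laws of $a^{(k)}$ are $B$-close.*

### 2.2 Informal Description: Unspent Budgets and Reserves

Suppose that a user has budget $A$ and that the user's contributions so far have total Euclidean norm $r$. The filter can still admit contributions of norm $\rho=\sqrt{A^2-r^2}$. A later query that exhausts the budget turns $\rho$ into released signal, so $\rho$ behaves like an extra coordinate of the output.

If one record moves $r$ by a small amount $\Delta$, it moves $\rho$ by about $\Delta r/\rho$. This ratio is unbounded as the budget runs out. The filter must therefore begin to intervene at a threshold $b<A$, while a *reserve* $c=\sqrt{A^2-b^2}$ remains. At that point the record's total effect is $\Delta\sqrt{1+b^2/c^2}=\Delta A/c$. We will spend the reserve in a way that causes no further amplification, and then show that the factor $A/c$ cannot be avoided.

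## 3 Nested Filters

### 3.1 Notation and the Existing Filters

A level-1 unit is a record. For $2\le j\le h$, a level-$j$ unit is a finite, possibly empty, multiset of level-$(j-1)$ units. A dataset is a finite multiset of level-$h$ units. For two datasets, or two units of a level above $i$, we write $X\sim_iX'$ if one is obtained from the other by deleting a level-$i$ unit with all its contents.

In round $t$ the analyst chooses a query $f_t(\cdot,a^{(t-1)})$ that maps records to $\mathbb R^d$. We absorb the noise scale into $f_t$. Once the transcript is fixed, each record $x$ has a *trajectory* $g(x)=(f_t(x,a^{(t-1)}))_{t\ge1}$. For a trajectory $g$ we put $\|g\|^2=\sum_t\|g_t\|_2^2$. We write $g_{\le t}$, $g_{<t}$ and $g_{>t}$ for $g$ with all other rounds set to zero. A map is *causal* if its output in round $t$ depends only on rounds $1,\dots,t$ of its input.

**Definition 3.** A *nested filter* with thresholds $b_1,\dots,b_h>0$ consists of deterministic causal maps $F_1,\dots,F_h$. The map $F_j$ takes a level-$j$ unit $U$, with the trajectories of all its records, and returns a trajectory $F_j(U)$. The *input* of a unit is
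$$S(x)=g(x)\ \text{ for a record},\qquad S(U)=\sum_{V\in U}F_{j-1}(V)\ \text{ at level } j\ge2 .$$
A unit must be left alone while its input is within the threshold:
$$\|S(U)_{\le t}\|\le b_j\quad\Longrightarrow\quad F_j(U)_{\le t}=S(U)_{\le t}. \tag{3.1}$$
The releases are $a_t=\sum_{U\in X}F_h(U)_t+Z_t$, with independent $Z_t\sim\mathcal N(0,I_d)$.

The filter *meets the budgets* $B_1,\dots,B_h$ if, for every $j$, all outputs satisfy $\|F_j(U)\|\le B_j$ and the releases are $B_j$-GDP under $\sim_j$, for every analyst and any number of rounds.

Condition (3.1) is what makes the accounting individual. If the queries were known in advance, we could drop causality and project each input onto the ball of radius $b_j$, which would give $B_j=b_j$.

There are two standard choices for a single level, both with budget equal to threshold. The *dropping filter* (Koskela et al., 2023, Algorithm 1) omits a contribution that would overspend the budget, and does not charge for it. The *rescaling filter*, used for gradient descent by Feldman and Zrnic (2021), shrinks that contribution until it fits.

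**Example: stacking the existing filters.** Let $b_2=b$ and $b_1=b/n$. Consider a user with $n$ records of trajectory $(b/n,0)$ and $n$ records of trajectory $(0,b/n)$. No record is filtered. The user's input is $(b,b)$, and both filters output $(b,0)$.

- With one more record of the first kind, the dropping filter outputs $(0,b)$. The record-level GDP parameter is thus at least $\sqrt2\,b_2$, however small $b_1$ is.
- With one record of the first kind deleted, the rescaling filter outputs $\big(b-b/n,\sqrt{b^2-(b-b/n)^2}\big)$. The record-level parameter is thus at least $\sqrt{2b_1b_2}$.

### 3.2 Filtering with a Reserve

Let $0<b\le A$ and $c=\sqrt{A^2-b^2}$. The *reserve filter* $T=T_{b,A}$ maps $g$ to $y$ by setting $\rho_0=A$ and
$$y_t=g_t\cdot\min\Big\{1,\frac{\rho_{t-1}}{\sqrt{\|g_t\|^2+c^2}}\Big\},\qquad \rho_t=\sqrt{\rho_{t-1}^2-\|y_t\|^2}, \tag{3.2}$$
with $y_t=0$ if $g_t=0$. For $c=0$ this is the rescaling filter. A constant in the denominator is familiar from per-round normalisation (e.g. Bu et al., 2023). Here it works together with a shrinking numerator.

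Let $\operatorname{clip}_\rho(v)$ be the projection of $v$ onto the ball of radius $\rho\ge0$. Clipping is non-expansive jointly in the vector and the radius.

**Lemma 4.** $\|\operatorname{clip}_\rho(v)-\operatorname{clip}_{\rho'}(v')\|^2\le(\rho-\rho')^2+\|v-v'\|^2$.

*Proof.* Write $v=se$ and $v'=s'e'$ with unit vectors $e,e'$ and $s,s'\ge0$. Put $q=\min\{\rho,s\}$ and $q'=\min\{\rho',s'\}$. The left-hand side equals $(q-q')^2+qq'\|e-e'\|^2$. We have $(q-q')^2\le(\rho-\rho')^2+(s-s')^2$ and $qq'\le ss'$. Finally, $(s-s')^2+ss'\|e-e'\|^2=\|v-v'\|^2$. ∎

**Theorem 5.** *The reserve filter is causal and has the following properties.*

1. *If $\|g_{\le t}\|\le b$, then $(Tg)_{\le t}=g_{\le t}$.*
2. *$\|Tg\|\le A$ for all $g$.*
3. *If $c>0$, then $\|Tg-Tg'\|\le (A/c)\,\|g-g'\|$ for all $g,g'$.*

*Proof.* Causality is clear. If $y_{<t}=g_{<t}$ and $\|g_{\le t}\|\le b$, then $\rho_{t-1}^2=A^2-\|g_{<t}\|^2\ge\|g_t\|^2+c^2$, so $y_t=g_t$. This proves the first claim by induction. Since $\|y_t\|\le\rho_{t-1}$, the counters are well defined and $\|y_{\le t}\|^2=A^2-\rho_t^2$, which proves the second.

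For the third claim it suffices to consider $k<\infty$ rounds. The space of trajectories is covered by the closed sets
$$C_\tau=\{g:\|g_{<\tau}\|\le b\le\|g_{\le\tau}\|\}\quad(1\le\tau\le k),\qquad C_{k+1}=\{g:\|g\|\le b\}.$$
On $C_{k+1}$ the filter is the identity. Let $g\in C_\tau$ with $\tau\le k$. Then $y_{<\tau}=g_{<\tau}$ and
$$\rho_{\tau-1}=\sqrt{A^2-\|g_{<\tau}\|^2}\le\|(g_\tau,c)\|.$$
Whenever $\rho_{t-1}\le\|(g_t,c)\|$, the update (3.2) can be written in $\mathbb R^{d+1}$ as
$$(y_t,\rho_t)=\operatorname{clip}_{\rho_{t-1}}\big((g_t,c)\big). \tag{3.3}$$
This gives $\rho_t\le c\le\|(g_{t+1},c)\|$, so (3.3) holds for all $t\ge\tau$.

If $g'$ also lies in $C_\tau$, Lemma 4 gives, for $t\ge\tau$,
$$\|y_t-y'_t\|^2+(\rho_t-\rho'_t)^2\le(\rho_{t-1}-\rho'_{t-1})^2+\|g_t-g'_t\|^2 .$$
We sum over $t$ and use that $r\mapsto\sqrt{A^2-r^2}$ is $(b/c)$-Lipschitz on $[0,b]$:
$$\|Tg-Tg'\|^2\le\|g-g'\|^2+\frac{b^2}{c^2}\|g_{<\tau}-g'_{<\tau}\|^2\le\frac{A^2}{c^2}\|g-g'\|^2 .$$

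For general $g$ and $g'$, the squared norm of each prefix is a polynomial along the segment from $g$ to $g'$. The segment therefore splits into finitely many closed subsegments, each contained in one $C_\tau$. The triangle inequality completes the proof. ∎

## 4 Nested Individual GDP Filter

We use a reserve filter at every level. Its internal budget $A_j$ is set below $B_j$ to allow for the amplification by the levels above. Define
$$\pi_j=1-\sum_{l>j}\frac{b_l^2}{B_l^2}\quad(0\le j\le h),\qquad A_j=B_j\sqrt{\pi_j},\qquad c_j=B_j\sqrt{\pi_{j-1}} . \tag{4.1}$$

> **Algorithm 1: Nested Individual GDP Filter**
>
> **Input:** thresholds $b_j$, budgets $B_j$, number of rounds $k$.
>
> Give each level-$j$ unit $U$ the counter $\rho_U=A_j$. For $t=1,\dots,k$:
>
> 1. For $j=1,\dots,h$ and each level-$j$ unit $U$:
>    - set $s_U=f_t(U,a^{(t-1)})$ if $j=1$, and $s_U=\sum_{V\in U}y_V$ otherwise;
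>    - set $y_U=s_U\min\big\{1,\ \rho_U/(\|s_U\|^2+c_j^2)^{1/2}\big\}$;
>    - replace $\rho_U$ by $(\rho_U^2-\|y_U\|^2)^{1/2}$.
> 2. Release $a_t=\sum_{U\in X}y_U+Z_t$.

**Theorem 6.** *If $\sum_{j=1}^h b_j^2/B_j^2\le1$, then Algorithm 1 is a nested filter with thresholds $b_1,\dots,b_h$ that meets the budgets $B_1,\dots,B_h$.*

*Proof.* We have $0\le\pi_0<\pi_1<\dots<\pi_h=1$ and $A_j^2-c_j^2=b_j^2$. Thus $F_j(U)=T_{b_j,A_j}(S(U))$. Theorem 5 gives (3.1) and $\|F_j(U)\|\le A_j\le B_j$. For $j\ge2$ it also gives the Lipschitz constant $A_j/c_j=\sqrt{\pi_j/\pi_{j-1}}$.

Let $X\sim_iX'$ and fix any transcript. This fixes the trajectories of all records. Let $m$ and $m'$ be the resulting trajectories of conditional means of the releases. The deleted unit has an output of norm at most $A_i$, and only its ancestors receive different inputs. Hence
$$\|m-m'\|\le A_i\prod_{j>i}\sqrt{\frac{\pi_j}{\pi_{j-1}}}=\frac{A_i}{\sqrt{\pi_i}}=B_i .$$
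By causality, $\mu_t=\|m_t-m'_t\|$ depends only on $a^{(t-1)}$. Theorem 2 now gives $B_i$-GDP. ∎

In particular, the budgets $B_j=\sqrt h\,b_j$ can always be met.

**Remark 7.** Theorem 5 is also useful with a single level. Suppose that contributions depend on the rest of the dataset, and that for every transcript, deleting one element changes the other trajectories by vectors whose norms sum to at most $\gamma$. The proof above shows that the reserve filter gives $(A+\gamma A/c)$-GDP. The best choice of $A$ gives $(b^{2/3}+\gamma^{2/3})^{3/2}$. The charges are computed on the actual dataset, without maximising over all datasets that contain the element.

### 4.1 Benefits of the Reserve: Stronger Record-Level Guarantees

Take $b_1=0.01$ and $b_2=1$. All the filters below produce the same releases until some unit crosses its threshold. The first two rows come from the example in Section 3.1, and the others from Theorem 6.

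| Filter | User-level GDP parameter | Record-level GDP parameter |
|---|---|---|
| Dropping | 1 | at least 1.41 |
| Rescaling | 1 | at least 0.141 |
| Algorithm 1 | 1.01 | at most 0.072 |
| Algorithm 1 | 1.05 | at most 0.033 |
| Algorithm 1 | 1.25 | at most 0.017 |

## 5 Lower Bounds via the Unspent Budget

The lower bounds hold for every $d\ge1$. They use a non-adaptive analyst: a record is a finitely supported trajectory, and $f_t(x)=x_t$. Neither the number of rounds nor the size of a unit is restricted. The releases of a nested filter are then Gaussian, so a filter that meets its budgets satisfies
$$\|F_h(U)-F_h(U')\|\le B_i\quad\text{whenever }U\sim_iU' . \tag{5.1}$$

We write $U+W$ for the union of multisets. At every level $j\ge2$, each finitely supported trajectory $q$ is the input of some unit. Indeed, for large $n$, induction and (3.1) show that $q/n$ is an output at level $j-1$, and we take $n$ copies. We call adding such a unit *padding*.

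We also need an elementary inequality. For $0<\Delta\le b\le K$ and $r=b-\Delta$,
$$\Delta^2+\Big(\sqrt{K^2-r^2}-\sqrt{K^2-b^2}\Big)^2\ \ge\ \frac{\Delta^2}{1-r^2/K^2}. \tag{5.2}$$
This holds because $s\mapsto\sqrt{K^2-s^2}$ decreases on $[r,b]$ at rate at least $r/\sqrt{K^2-r^2}$.

### 5.1 Two Levels

We state the argument in a Hilbert space, so that it applies both to means and to likelihood ratios. Let $b_1\le b_2$. Let $\mathcal U$ be the set of users whose records all have norm at most $b_1$, so that $S(U)=\sum_{x\in U}x$. Call $(U,t)$ *admissible* if $U\in\mathcal U$ and $\|S(U)_{\le t}\|\le b_2$.

**Lemma 8.** *Let $\mathcal H$ be a Hilbert space with orthogonal projections $\Pi_1\le\Pi_2\le\cdots$. Let $\varphi$ map finitely supported trajectories to $\mathcal H$, with $\varphi(0)=0$ and $\|\varphi(p)-\varphi(q)\|\ge\|p-q\|$. Suppose that $\Psi:\mathcal U\to\mathcal H$ satisfies:*

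- *$\Pi_t\Psi(U)=\varphi(S(U)_{\le t})$ for all admissible $(U,t)$;*
- *$\|\Psi(U)\|\le K_2$ for all $U$;*
- *$\|\Psi(U)-\Psi(U')\|\le K_1$ whenever $U\sim_1U'$.*

*Then, with $r=b_2-b_1$,*
$$K_1^2\ge b_1^2+\Big(\sqrt{K_2^2-r^2}-\sqrt{K_2^2-b_2^2}\Big)^2,\qquad\text{and hence}\qquad \frac{b_1^2}{K_1^2}+\frac{r^2}{K_2^2}\le1 .$$

*Proof.* For admissible $(U,t)$ define the unspent budget
$$\rho(U,t)=\sup\big\{\|(I-\Pi_t)\Psi(U+W)\| : W\in\mathcal U,\ S(W)_{\le t}=0\big\}.$$
Let $c$ be the infimum of $\rho(U,t)$ over the pairs with $\|S(U)_{\le t}\|=b_2$. By orthogonality, $c^2\le K_2^2-b_2^2$.

Take such a pair and put $p=S(U)_{\le t}$. Let $U'$ be $U$ with the extra record $-(b_1/b_2)p$. The prefix $p'=S(U')_{\le t}$ has norm $r$. We can pad $U'$ in round $t+1$ so that its prefix $p''$ up to round $t+1$ has norm $b_2$. Restricting the supremum to continuations of this padded user gives
$$\rho(U',t)^2\ge\|\varphi(p'')-\varphi(p')\|^2+c^2\ge b_2^2-r^2+c^2 .$$

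On the other hand, for every $W$ in the supremum, $\Psi(U'+W)-\Psi(U+W)$ has norm at most $K_1$. Its image under $\Pi_t$ is $\varphi(p')-\varphi(p)$, which has norm at least $b_1$. Therefore
$$\rho(U',t)\le\rho(U,t)+\sqrt{K_1^2-b_1^2}.$$
Taking the infimum over $(U,t)$, we obtain
$$\sqrt{b_2^2-r^2+c^2}-c\le\sqrt{K_1^2-b_1^2}.$$
The left-hand side is non-increasing in $c$, so we may replace $c^2$ by $K_2^2-b_2^2$. This is the first claim, and (5.2) gives the second. ∎

**Theorem 9.** *Let $h=2$ and $b_1\le b_2$.*

*(a) Every nested filter that meets the budgets satisfies*
$$\frac{b_1^2}{B_1^2}+\frac{(b_2-b_1)^2}{B_2^2}\le1 . \tag{5.3}$$
*If $B_2=b_2$, then moreover $B_1\ge\sqrt{2b_1b_2}$.*

*(b) Let $B_1\le B_2\le1$. Consider any interactive mechanism that is $B_j$-GDP under $\sim_j$ for $j=1,2$ and any number of rounds. Suppose that its first $t$ releases have the law of the unfiltered Gaussian mechanism whenever no record or user has exceeded its threshold by round $t$. Then (5.3) holds with $1+CB_2$ on the right, where $C$ is an absolute constant.*

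*Proof.* (a) Apply Lemma 8 with $\mathcal H=\ell_2$, $\Pi_tg=g_{\le t}$, $\varphi(p)=p$, $\Psi=F_2$ and $K_j=B_j$.

(b) On the empty dataset the releases are independent standard Gaussians. Call their law $Q$, and let $P_U$ be the law on the dataset $\{U\}$. The densities of $P_U$ with respect to $Q$ on the first $k$ rounds form a martingale, whose second moments are at most $e^{B_2^2}$ by (2.1). Let $\ell_U$ be its limit in $\mathcal H=L^2(Q)$.

Put $\Psi(U)=\ell_U-1$ and $K_2^2=e^{B_2^2}-1$, and let $\Pi_t$ be conditional expectation given $a^{(t)}$. The first condition of Lemma 8 holds with $\varphi(p)=e^{\langle p,a\rangle-\|p\|^2/2}-1$. The projection of $\varphi(p)$ onto the linear functions of $a$ is $\langle p,a\rangle$, so $\|\varphi(p)-\varphi(q)\|\ge\|p-q\|$.

It remains to bound $K_1$. Let $U\sim_1U'$, restrict to $k$ rounds, and write $P=P_U$, $\ell=\mathrm dP/\mathrm dQ$ and $\Lambda=\mathrm dP_{U'}/\mathrm dP$. By the Cauchy–Schwarz inequality,
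$$\mathbb E_Q(\ell\Lambda-\ell)^2=\mathbb E_P\big[\ell(\Lambda-1)^2\big]\le\mathbb E_P(\Lambda-1)^2+\sqrt{\mathbb E_P(\Lambda-1)^4\;\mathbb E_P(\ell-1)^2}.$$
From (2.1) we get
$$\begin{aligned}
\mathbb E_P(\Lambda-1)^2&\le e^{B_1^2}-1,\\
\mathbb E_P(\Lambda-1)^4&\le e^{6B_1^2}-4e^{3B_1^2}+6e^{B_1^2}-3=O(B_1^4),\\
\mathbb E_P(\ell-1)^2&=\mathbb E_Q\ell^3-2\,\mathbb E_Q\ell^2+1\le e^{3B_2^2}-1 .
\end{aligned}$$
These bounds do not depend on $k$. Hence Lemma 8 applies with $K_j^2\le(1+CB_2)B_j^2$ for $j=1,2$. ∎

Lemma 8 also shows that Theorem 5 is optimal. Let $T$ be any $L$-Lipschitz map with properties 1 and 2 of that theorem. Take $\Psi(U)=T(S(U))$, $b_2=b$, $K_1=Lb_1$ and $K_2=A$, and let $b_1\to0$. This gives $L^{-2}+b^2/A^2\le1$, that is, $L\ge A/c$.

### 5.2 Any Number of Levels

For more levels we must show that the amplifications multiply. Call $F_j$ *counter-based* if, whenever $\|S(U)_{\le t}\|\le b_j$ and $s>t$, the output $F_j(U)_s$ is determined by $t$, $s$, the number $\|S(U)_{\le t}\|$, and the inputs $S(U)_{t+1},\dots,S(U)_s$. In words, the filter remembers the unfiltered past only through its cost. The dropping, rescaling and reserve filters are all counter-based.

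**Theorem 10.** *Suppose that a nested filter meets the budgets, and that $B_{j-1}<b_j$ for $2\le j\le h$. Put $B_0=0$. Let $\kappa_j=1$ if $j=1$ or $F_j$ is counter-based, and let $\kappa_j=1/4$ otherwise. Then*
$$\sum_{j=1}^h\kappa_j\,\frac{(b_j-B_{j-1})^2}{B_j^2}\le1 .$$

For example, let $B_j=Rb_j$ for all $j$, and let the ratios $b_{j-1}/b_j$ tend to zero. Then counter-based filters need $R\ge\sqrt h$, which matches Theorem 6, and all filters need $R\ge\sqrt h/2$.

*Proof.* Let $D_{j,j}$ be the set of outputs $F_j(U)$. For $i<j$, let $D_{j,i}$ be the set of differences $F_j(U)-F_j(U')$ with $U\sim_iU'$. We measure how large these vectors can be when they start late:
$$\beta_{j,i}(N)=\sup\{\|z\|: z\in D_{j,i},\ z_{\le N}=0\},\qquad \beta_{j,i}=\lim_{N\to\infty}\beta_{j,i}(N).$$
The suprema are non-increasing in $N$. Put $M_j=\beta_{j,j}$ and $r_j=b_j-B_{j-1}>0$. By (3.1), $b_j\le M_j\le B_j$. In particular the budgets increase with $j$.

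Every $z\in D_{j-1,i}$ can be written as
$$z=S(V)-S(V'),\qquad V\sim_iV', \tag{5.4}$$
where $V$ and $V'$ are level-$j$ units with at most one member each. Their inputs have norm at most $B_{j-1}<b_j$ and so pass unchanged. Thus $D_{j-1,i}\subseteq D_{j,i}\subseteq\dots\subseteq D_{h,i}$. It follows from (5.1) that $\|z\|\le B_i\le B_{j-1}$, and also that $\beta_{j-1,i}\ge M_i>0$.

*Step 1: reduction to one level.* We will show that, for $i<j$,
$$\beta_{j-1,i}^2\le\big(1-\kappa_jr_j^2/M_j^2\big)\,\beta_{j,i}^2 . \tag{5.5}$$
Assume this, and define $\theta_h=1$ and $\theta_{j-1}=\theta_j(1-\kappa_jr_j^2/M_j^2)\ge0$ for $j=h,\dots,1$. Iterating (5.5) gives $M_j^2\le\theta_j\beta_{h,j}^2\le\theta_jB_j^2$. Consequently
$$\theta_j-\theta_{j-1}=\kappa_jr_j^2\,\theta_j/M_j^2\ge\kappa_jr_j^2/B_j^2 .$$
The left-hand sides sum to $1-\theta_0\le1$, which proves the theorem.

*Step 2: the unspent budget.* Fix $i<j$ and $N$, and write $b=b_j$. For a level-$j$ unit with $\|S(U)_{\le t}\|\le b$, let
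$$\rho(U,t)=\sup\{\|F_j(U+W)_{>t}\|: S(W)_{\le t}=0\},$$
where $W$ ranges over level-$j$ units.

Suppose that $U\sim_iU'$ are both within the threshold up to round $t>N$. Suppose also that $u=(S(U)-S(U'))_{\le t}$ vanishes up to round $N$. For each $W$ above, $F_j(U+W)-F_j(U'+W)$ lies in $D_{j,i}$ and agrees with $u$ up to round $t$. Therefore
$$\|u\|^2+\big(\rho(U,t)-\rho(U',t)\big)^2\le\beta_{j,i}(N)^2 . \tag{5.6}$$

*Step 3: counter-based filters.* Padding can produce any finite sequence of future inputs. Hence $\rho(U,t)=\rho_t(r)$ depends only on $t$ and $r=\|S(U)_{\le t}\|$. Padding up to the threshold in round $t+1$ gives
$$\rho_t(r)^2\ge b^2-r^2+\rho_{t+1}(b)^2 .$$
So $\rho_t(b)$ decreases to a limit $c$, and with $K^2=b^2+c^2$ we have $\rho_t(r)\ge\sqrt{K^2-r^2}$. An input of norm $b$ placed entirely in round $t$ shows that $b^2+\rho_t(b)^2\le\beta_{j,j}(t-1)^2$. Thus $K\le M_j$.

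Take a nonzero $z\in D_{j-1,i}$ with $z_{\le N}=0$, and put $\Delta=\|z\|$ and $\Delta_t=\|z_{\le t}\|$. For large $t$, add the same padding to the units $V,V'$ of (5.4) so that the first has prefix $(b/\Delta_t)z_{\le t}$. The second then has a prefix of norm $b-\Delta_t$. We apply (5.6), let $t\to\infty$, and use (5.2):
$$\beta_{j,i}(N)^2\ge\Delta^2+\Big(\sqrt{K^2-(b-\Delta)^2}-c\Big)^2\ge\frac{\Delta^2}{1-(b-\Delta)^2/K^2}\ge\frac{\Delta^2}{1-r_j^2/M_j^2}.$$
Taking the supremum over $z$ and letting $N\to\infty$ gives (5.5) with $\kappa_j=1$.

*Step 4: arbitrary filters.* Now $\rho$ can depend on all the data, so we start from a unit on which it is almost minimal. Let
$$m=\inf\{\rho(U,s): s\ge N,\ S(U)_{\le s}=0\},$$
so that $b\le m\le\beta_{j,j}(N)$. Given $0<\eta<\beta_{j-1,i}$, choose such a pair $(U^*,s)$ with $\rho(U^*,s)\le m+\eta$. Then choose $z\in D_{j-1,i}$ with $z_{\le s}=0$, and $t>s$, such that $\Delta=\|z_{\le t}\|>\beta_{j-1,i}-\eta$. Let $n=\lfloor b/\Delta\rfloor\ge1$ and $r=n\Delta\in[r_j,b]$.

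With $V,V'$ as in (5.4), define
$$U_l=U^*+lV+(n-l)V'+W_0\qquad(0\le l\le n),$$
where $lV$ denotes $l$ copies of $V$ and the padding $W_0$ makes $S(U_0)_{\le t}=0$. Then $U_l\sim_iU_{l+1}$ and $S(U_l)_{\le t}=lz_{\le t}$.

By the definition of $m$, we have $\rho(U_0,t)\ge m$. If $S(W)_{\le t}=0$, then $U_n+W$ has the form $U^*+W'$ with $S(W')_{\le s}=0$. Hence $r^2+\rho(U_n,t)^2\le(m+\eta)^2$. In one of the $n$ steps, $\rho(U_l,t)$ therefore falls by at least $\big(m-\sqrt{(m+\eta)^2-r^2}\big)/n$. Since $1/n=\Delta/r$, inequality (5.6) gives
$$\beta_{j,i}(N)^2\ge\Delta^2\Big(1+r^{-2}\big[m-\sqrt{(m+\eta)^2-r^2}\big]_+^2\Big).$$

Let $\eta\to0$ along a sequence for which $r$ converges, and let $x$ be the limit of $r^2/m^2$. The factor multiplying $\Delta^2$ tends to
$$1+\frac{(1-\sqrt{1-x})^2}{x}=\frac{2}{1+\sqrt{1-x}}\ge\frac1{1-x/4}.$$
As $x\ge r_j^2/\beta_{j,j}(N)^2$, letting $N\to\infty$ gives (5.5) with $\kappa_j=1/4$. ∎

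### 5.3 Gaussian vs. Laplace Noise

Under $\ell_1$ accounting the unspent budget is $A-r$. Its slope is the same everywhere, so a reserve does not help.

**Theorem 11.** *In Definition 3, use independent standard Laplace noise in each coordinate, $\ell_1$-norms of trajectories, and $(B_j,0)$-DP in place of $B_j$-GDP. Suppose that $B_{j-1}<b_j$ for $2\le j\le h$. Then the budgets can be met if and only if $B_j\ge2^{h-j}b_j$ for every $j$.*

*Proof.* For sufficiency, process the coordinates one at a time, so that $d=1$. At a level with threshold $b$, set $\rho_0=b$, $y_t=\operatorname{clip}_{\rho_{t-1}}(g_t)$ and $\rho_t=\rho_{t-1}-|y_t|$. On the $\ell_1$ analogue of $C_\tau$ the output is $(g_{<\tau},\operatorname{clip}_\rho(g_\tau),0,\dots)$, where $\rho=b-\|g_{<\tau}\|_1$. By Lemma 4 this is 2-Lipschitz in $\ell_1$. Prefix norms are piecewise linear along segments, so the bound is global, as in Theorem 5. Deleting a level-$j$ unit thus moves the conditional means by at most $2^{h-j}b_j$ in $\ell_1$, for every transcript. This bounds the logarithm of the density ratio.

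For necessity, two shifts of product Laplace noise are $(B,0)$-indistinguishable exactly when their $\ell_1$-distance is at most $B$. So (5.1) holds in $\ell_1$, and we can repeat the proof of Theorem 10. Inequality (5.6) becomes
$$\|u\|_1+|\rho(U,t)-\rho(U',t)|\le\beta_{j,i}(N).$$
In Step 4 we get $\rho(U_0,t)\ge m$ and $r+\rho(U_n,t)\le m+\eta$. Hence $\beta_{j,i}(N)\ge\Delta+(r-\eta)/n\ge2\Delta-\eta$. It follows that $\beta_{j,i}\ge2\beta_{j-1,i}$, and so $B_j\ge\beta_{h,j}\ge2^{h-j}b_j$. ∎

## 6 Conclusions

Individual GDP accounting can be carried out at several nested levels with one counter per unit, provided that each filter above the record level keeps a reserve. The levels then share a single resource, described by $\sum_jb_j^2/B_j^2\le1$, whatever the dimension and the number of rounds.

For three or more levels, our converse is sharp only for counter-based filters. We do not know whether the constant $1/4$ in Theorem 10 can be replaced by 1 for all filters. It is also open what the trade-off is when units overlap without being nested, as when one record belongs to two people.
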